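# When Is Model Averaging for Fragmentary Data Worse Than Complete-Case Analysis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model averaging for fragmentary data fits one model per response pattern and chooses the weights on the complete cases. We ask whether this can be worse than discarding the incomplete cases. Suppose that there are $K$ patterns, that each incomplete pattern lacks $c$ covariates, and that the AIC-type penalty is used. With one incomplete pattern and $c\ge4$, averaging never loses. With two it can lose, however large $c$ is. While $K/c$ stays below $1/2$, the largest possible increase in Kullback–Leibler risk is of order $K^2/c^2$, up to a logarithm. Beyond $1/2$ it is $\min(2K-c,c)$ to first order, and the risk can double. We obtain the threshold for every tuning parameter and give a penalty that removes the first-order loss. The bounds hold in finite samples for normal responses, and for the local asymptotic risk in generalized linear models.

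## 1. Introduction

In the Alzheimer's disease data analysed by Yuan, Wu and Fang (2022), 409 of 1170 subjects have all four sources of covariates. The other 761 fall into seven incomplete patterns. The simplest analysis drops them. Yuan, Wu and Fang instead fit one generalized linear model for each pattern, on all subjects who have its covariates, and average the fits. The weights minimize a penalized deviance on the complete cases. Their method builds on Zhang et al. (2016) and Fang et al. (2019), and Yuan, Fang and Ni (2022) study a penalty based on effective model sizes.

The complete-case fit is one of the candidates, so one might expect that the other patterns can only help. The existing theory does not say whether this is true. It proves asymptotic optimality, a property that the complete-case fit also has when the dimension is fixed. What is needed is a direct comparison of the two risks.

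Such comparisons are known in more structured problems. Shrinking an estimator towards one auxiliary fit can lower its risk everywhere (James and Stein, 1961; Green and Strawderman, 1991; Chen et al., 2015). Hansen (2014) shows that Mallows averaging improves on the largest model when the candidates are nested and differ by at least four regressors, and Zhang, Ullah and Zhao (2016) give finite-sample conditions. Bock (1982) and Kuriki and Takemura (2000) shrink towards a fixed convex set, and George (1986) constructs minimax rules with several targets. In fragmentary data the candidates need not be nested, they are fitted on different samples, and their convex hull moves with the responses used to choose the weights.

For general candidates there are oracle inequalities (Dalalyan and Salmon, 2012; Bellec, 2018) and comparisons of the averaging and selection oracles (Cui and Yang, 2026). These do not decide on which side of the largest model the risk falls.

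In this paper we determine the worst case over all designs. If each incomplete pattern lacks $c$ covariates and the tuning parameter is $\lambda$, the threshold for the number of patterns is
$$K=(1-\lambda/4)\,c .$$
Below it the possible loss is at most logarithmic, but it is positive as soon as $K\ge3$. Above it the loss can be of order $c$, even when the model is correct and every pattern has the same covariate distribution. To our knowledge the threshold is also new for non-nested Mallows averaging with complete data.

Section 2 describes the method. Section 3 states the main results, and Section 4 gives two least favourable designs. Section 5 treats generalized linear models and Section 6 concludes. Proofs are in the Appendix.

## 2. The Method and Its Excess Risk

There are $n$ subjects and $p$ covariates, counting any intercept. The distinct response patterns are $\Delta_1=\{1,\dots,p\},\Delta_2,\dots,\Delta_K$, and $p_k=|\Delta_k|$. Let $T_k$ be the set of subjects with pattern $\Delta_k$. Let $S_k$ be the set of subjects for whom all covariates in $\Delta_k$ are recorded, and put $n_k=|S_k|$. Thus $S_1=T_1$ is the complete-case (CC) sample.

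A *design* consists of the covariate vectors $x_i$, recorded or not, together with the patterns. We treat it as fixed. This covers every missingness mechanism that is independent of the responses given the covariates. Write $X_k=(x_{ij}:i\in S_k,\ j\in\Delta_k)$ and assume that $X_1$ has rank $p$.

The responses are independent, with densities proportional to $\exp[\{y_i\theta_i-b(\theta_i)\}/\phi]$ and known $\phi$. Let $\hat\beta_{(k)}$ be the maximum likelihood fit of the canonical model with design matrix $X_k$, and let $\Pi_k$ select the coordinates in $\Delta_k$. For $w$ in the probability simplex, put $\hat\beta(w)=\sum_kw_k\Pi_k^T\hat\beta_{(k)}$. The weights $\hat w$ of Yuan, Wu and Fang (2022) minimize
$$\mathcal G(w)=\frac2\phi\sum_{i\in S_1}\big[b\{x_i^T\hat\beta(w)\}-y_ix_i^T\hat\beta(w)\big]+\lambda\sum_kw_kp_k ,$$
usually with $\lambda=2$ or $\lambda=\log n_1$. Their loss $\mathrm{KL}(w)$ is twice the Kullback–Leibler divergence of the fitted law from the true one, summed over $S_1$. CC analysis corresponds to $w^{cc}=(1,0,\dots,0)^T$. We study the excess risk
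$$\mathcal E=E\{\mathrm{KL}(\hat w)-\mathrm{KL}(w^{cc})\}.$$

Until Section 5 we assume $y\sim N(\mu,\phi I_n)$ with arbitrary $\mu$, and we scale so that $\phi=1$. Then $\mathrm{KL}(w)=\|X_1\hat\beta(w)-\mu_{S_1}\|^2$. When the linear model is correct, the CC risk equals $p$.

For $k\ge2$ define
$$c_k=p-p_k,\qquad t_k=p-\operatorname{tr}\{(X_k^TX_k)^{-1}\Pi_kX_1^TX_1\Pi_k^T\},\qquad t=\min_{k\ge2}t_k .$$
The trace is the total leverage of the complete cases in candidate $k$, so $c_k\le t_k\le p$. If the covariates have the same second moments in $S_k$ and $S_1$, then $t_k=p-p_kn_1/n_k$.

Up to a constant, the penalty in $\mathcal G$ equals $-2\sum_{k\ge2}w_ka_k$ with $a_k=\lambda c_k/2$. Theorem 3.1 and Corollary 3.2 allow any nonrandom $a_k\ge0$ in this expression.

**Remark 1.** Let $\xi_n$ be the squared distance from $\mu_{S_1}$ to the column space of $X_1$. Then $\mathrm{KL}(w^{cc})=\xi_n+\chi^2_p$ and $\inf_w\mathrm{KL}(w)\ge\xi_n$. The optimality theorem of Yuan, Wu and Fang (2022) has $p$ fixed and $\xi_n\to\infty$. Its conclusion therefore holds for $w^{cc}$ as well as for $\hat w$.

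## 3. Comparison with Complete-Case Analysis

The first theorem bounds the excess risk without further conditions on the design or the mean.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $K\ge2$ and $m=\min(K,p)$. For every design, every $\mu$ and every $\eta\in(0,1]$,*
$$\mathcal E\le E\sum_{k\ge2}\hat w_k\big\{a_k-2(t_k-K)_++C\eta(a_k+t_k)\big\}+C\left\{\frac{m^2(m+t)\log(Kt)}{\eta^3t^3}+\frac K\eta\, e^{-\eta^2t/8}\right\}.\tag{1}$$

For one shrinkage target, the James–Stein calculation leads to the coefficient $a_k-2(t_k-2)$. Theorem 3.1 says that, up to the stated errors, each further pattern uses up at most one more dimension.

**Corollary 3.2.** *If $\delta>0$ and $a_k+2K\le(2-\delta)t_k$ for all $k\ge2$, then*
$$\mathcal E\le-\frac\delta2\,E\sum_{k\ge2}\hat w_kt_k+C_\delta\frac{K^2\log t}{t^2},$$
*where $C_\delta$ depends only on $\delta$.*

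Under this condition the method loses very little. It gains an amount of order $t$ when $t$ is large and the incomplete patterns receive a fixed share of the expected weight.

To describe the worst case, fix $\lambda>0$ and take $a_k=\lambda c_k/2$. Let $\mathcal E^*(K,c)$ be the supremum of $\mathcal E$ over all $n$, $p$ and $\mu$, and all designs with at most $K$ patterns in which every incomplete pattern lacks exactly $c$ covariates. A design with only complete cases has $\mathcal E=0$.

**Theorem 3.3.**

*(i) If $\lambda c\le4(c-2)$, then $\mathcal E^*(2,c)=0$.*

*(ii) If $\delta>0$ and $3\le K\le(1-\lambda/4-\delta)c$, then*
$$C_1\frac{K^2}{c^2}\le\mathcal E^*(K,c)\le C_2\frac{K^2\log c}{c^2},$$
*where $C_1>0$ depends only on $\lambda$ and $C_2$ only on $\delta$.*

*(iii) For fixed $\kappa>0$, uniformly in $2\le K\le\kappa c$ as $c\to\infty$,*
$$\mathcal E^*(K,c)=\Big\{\frac{\lambda c}2-2(c-K)_+\Big\}_++O\{c^{3/4}(\log c)^{1/4}\}.$$

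*The lower bounds hold within correctly specified linear models.*

Part (i) is the classical positive-part calculation, included for contrast. Part (ii) shows that no number of missing covariates restores exact dominance once there are two incomplete patterns. For $\lambda=2$, the leading term in (iii) is $\min\{c,(2K-c)_+\}$. The design that attains it has CC risk $c+1$. In that design the ratio of the two risks rises from 1 at $K=c/2$ to 2 at $K=c$.

**Remark 2.** Yuan, Wu and Fang (2022) ask whether to use $\lambda=2$ or $\lambda=\log n_1$. Theorem 3.3 answers this from the worst-case point of view. A first-order loss is excluded when $\lambda<4(1-K/c)$ and is possible when $\lambda>4(1-K/c)$. Since $\log n_1>4$ for $n_1\ge55$, the second choice can cause such a loss with a single incomplete pattern. When $K\ge c$, every fixed $\lambda>0$ can cause one.

**Remark 3.** The choice $a_k=(t_k-K)_+$ avoids the loss. It amounts to taking $\lambda=2$ and replacing $p_k$ by $\min(p,\,p-t_k+K)$ for $k\ge2$, which can be computed from the recorded covariates. For small $\eta$, the coefficient of $\hat w_k$ in (1) is then at most $C\eta K$. Hence $\mathcal E\le o(t)$ uniformly whenever $t\to\infty$ and $K=O(t)$.

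**Remark 4.** The plateau in (iii) extends far beyond $K=O(c)$. If $p=O(c)$ and $\log K=o(c)$, then (1) with $\eta$ decreasing slowly gives $\mathcal E\le\lambda c/2+o(c)$.

## 4. Two Least Favourable Designs

In both examples $N=K-1\le c$, $p=c+1$ and $a=\lambda c/2$. Each incomplete pattern records one covariate, and we label these patterns and covariates by $j=1,\dots,N$. Let $e_0,\dots,e_c$ be the standard basis of $\mathbb R^p$.

The matrix $X_1$ is square and invertible, so any mean $\theta=\mu_{S_1}$ determines a coefficient vector. All subjects follow the linear model with these coefficients. Any $n_1>p$ can be obtained by multiplying $X_1$ on the left by a matrix with orthonormal columns.

**Example 1.** Let $d_1,\dots,d_N$ be affinely independent vectors with sum zero in $\mathcal V=\operatorname{span}(e_1,\dots,e_{N-1})$. The columns of $X_1$ are
$$z_j=e_0+\zeta d_j\quad(j\le N),\qquad e_N,\dots,e_c .$$
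Put $\nu=c-N+1$, suppose that $a>2\nu$, and take
$$\theta=(D/\zeta)e_0+he_c,\qquad h=(a-\nu)^{1/2}.$$
The subjects in pattern $j$ are $q$ copies of the rows of $X_1$, with only covariate $j$ recorded. Every pattern thus has the same covariate distribution as the complete cases.

**Proposition 4.1.** *For any $q\ge1$, if $D$ is large enough and then $\zeta$ is small enough, Example 1 has $\mathcal E\ge a-2\nu-C\sqrt a$, where $C$ is an absolute constant.*

The recorded covariates are close proxies for one another. Their fits have large biases in different directions, and the weights can reproduce the CC noise throughout $\mathcal V$. Only about $\nu$ directions remain in which shrinkage reduces the noise, while the penalty calls for the amount of shrinkage suited to $c$ directions.

The proof also works for $q=0$, and the proof of Theorem 3.1 does not need $S_k\ne S_1$. Theorem 3.3(iii) therefore holds for ordinary Mallows averaging (Hansen, 2007) of a full model and $K-1$ submodels that each omit $c$ regressors.

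**Example 2.** Let $N\ge2$, $D=Mc$ and $\tau=200D^2/N$. The columns of $X_1$ are
$$e_0+e_j\quad(j\le N),\qquad e_0,\ e_{N+1},\dots,e_c ,$$
and $\theta=(\tau+D)e_0$. Only the covariate with column $e_0$ has a nonzero coefficient. Pattern $j$ contains one subject. This subject has covariate $j$ equal to $\zeta$, the active covariate equal to the solution $z$ of $(\tau+D)(1+\zeta z)=2D$, and all other covariates equal to zero.

**Proposition 4.2.** *Let $3\le K\le c+1$. There are $M$ and $C_1>0$, depending only on $\lambda$, such that Example 2 has $\mathcal E\ge C_1K^2/c^2$ for all small $\zeta>0$.*

Here the incomplete patterns are nearly tied, and the noise in the complete cases decides among them. The favoured patterns move the estimate further in the direction of that noise.

## 5. Generalized Linear Models

We return to a general cumulant function $b$ and use the local misspecification framework of Hjort and Claeskens (2003). The patterns, $p$ and $\lambda$ are fixed, and $n\to\infty$. We assume the following.

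**(C1)** The $x_i$ are bounded, and $\theta_i=x_i^T(\beta^0+h/\sqrt n)$. The vector $\beta^0$ vanishes outside $\bigcap_k\Delta_k$, and the $x_i^T\beta^0$ lie in a compact subset of the interior of the natural parameter space.

**(C2)** For each $k$, $(n\phi)^{-1}\sum_{i\in T_k}b''(x_i^T\beta^0)x_ix_i^T\to\mathcal I_k$, and $\mathcal I_1$ is positive definite.

**Theorem 5.1.** *Under (C1) and (C2), $\mathrm{KL}(\hat w)-\mathrm{KL}(w^{cc})$ converges in distribution. The limit is the same loss difference in the unit-variance normal linear model with coefficient $h$, the same patterns, and Gram matrix $\mathcal I_k$ in pattern $k$.*

Define the local asymptotic excess risk as the mean of this limit. All upper bounds in Section 3 apply to it, with the $t_k$ computed from the limiting Gram matrices. Conversely, take $\beta^0=0$ and replicate the rows of Example 1 or 2. Then the $\mathcal I_k$ are a common multiple of the Gram matrices of that example. Hence the whole of Theorem 3.3 holds for the local asymptotic excess risk in logistic and Poisson regression.

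## 6. Concluding Remarks

Including the CC fit among the candidates does not by itself protect a model average. In the worst case, protection depends on the number of patterns relative to the number of covariates they lack. With the AIC-type penalty, the critical ratio is one half.

Several questions remain. First, the bounds in Theorem 3.3(ii) differ by a logarithm, and we have not tracked constants closely enough to give numerical guarantees in small problems. Second, Example 2 uses missingness that depends strongly on the covariates. We do not know the order of the worst case below the threshold when all patterns share one covariate distribution. Third, Theorem 5.1 is local and lets $n$ grow before $p$. Logistic regression with $p$ comparable to $n_1$ needs a different argument.

## Appendix

We use two standard facts about $\epsilon\sim N(0,I_p)$. For a Lipschitz map $f:\mathbb R^p\to\mathbb R^p$, Stein's (1981) identity gives $E\,\epsilon^Tf(\epsilon)=E\operatorname{div}f(\epsilon)$. For a real $\ell$-Lipschitz function $f$, Gaussian concentration gives $\Pr\{f>Ef+x\}\le e^{-x^2/(2\ell^2)}$.

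### A.1. Reduction

Write $X_1=U\Gamma$, where $U$ has orthonormal columns and $\Gamma$ is invertible. Put $Z=U^Ty_{S_1}=\Gamma\hat\beta_{(1)}$ and $\epsilon=Z-EZ\sim N(0,I_p)$. Then
$$\Gamma\Pi_k^T\hat\beta_{(k)}=A_kZ+v_k,\qquad A_k=\Gamma\Pi_k^T(X_k^TX_k)^{-1}\Pi_k\Gamma^T,$$
where $v_k$ depends only on the responses outside $S_1$. Since $X_k^TX_k\succeq\Pi_k\Gamma^T\Gamma\Pi_k^T$, we have $0\preceq A_k\preceq I$. Hence
$$r_k:=Z-\Gamma\Pi_k^T\hat\beta_{(k)}=u_k+B_k\epsilon,\qquad 0\preceq B_k=I-A_k\preceq I,\qquad\operatorname{tr}B_k=t_k\quad(k\ge2),$$
with $(u_k)_k$ independent of $\epsilon$. For $k=1$ we have $r_1=0$ and $B_1=0$, and we set $a_1=0$.

Let $g(w)=\sum_kw_kr_k$ and $\hat g=g(\hat w)$. Up to a term free of $w$, the criterion is
$$Q(w)=\|g(w)\|^2-2\sum_kw_ka_k .$$
Moreover,
$$\mathcal E=E(\|\hat g\|^2-2\epsilon^T\hat g).\tag{A.1}$$
First-order optimality of $\hat w$ gives
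$$Q(w)\ge Q(\hat w)+\|g(w)-\hat g\|^2,\qquad\|\hat g\|^2\le\sum_k\hat w_ka_k .\tag{A.2}$$
The second inequality comes from the derivative in the direction of $w^{cc}$. By (A.2), $\hat g$ is unique, bounded by $\max_k a_k^{1/2}$, and continuous in $(r_k)_k$. We may therefore pass to almost sure limits of the $r_k$ in (A.1), by dominated convergence.

Suppose that $a_k=a$ for all $k\ge2$, and let $\bar r$ be the shortest vector in the convex hull of $r_2,\dots,r_K$. Minimizing first with $w_1$ fixed shows that
$$\hat g=\min(1,a/\|\bar r\|^2)\,\bar r .\tag{A.3}$$

### A.2. Proof of Theorem 3.1

Condition on the $u_k$. Let $P$ be the orthogonal projection onto their span, whose dimension is at most $m$, and put $P^\perp=I-P$. Then
$$\epsilon^T\hat g=\epsilon^TP\hat g+\sum_{k\ge2}\hat w_k\psi_k,\qquad\psi_k=\epsilon^TP^\perp B_k\epsilon .\tag{A.4}$$
We bound the sum by concentration. For the first term we apply Stein's identity to smoothed weights. Differentiating exponential weights in this way follows Leung and Barron (2006) and Dalalyan and Salmon (2012). Here they serve only as a comparison for $\hat w$.

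*Step 1: the quadratic forms.* We have $E\psi_k=\operatorname{tr}(P^\perp B_k)\ge(t_k-K)_+$. The symmetric part of $P^\perp B_k$ has operator norm at most 1 and squared Frobenius norm at most $t_k$. Diagonalize it and use $x-\log(1+x)\le x^2$ for $x\ge-1/2$. This gives
$$E\exp\{v(E\psi_k-\psi_k)\}\le\exp(2v^2t_k),\qquad0\le v\le1/4 .$$
Taking $v=\eta/4$ and using $x_+\le e^{vx}/v$, we get $E(E\psi_k-\psi_k-\eta t_k)_+\le4\eta^{-1}e^{-\eta^2t_k/8}$. Consequently
$$E\sum_{k\ge2}\hat w_k\psi_k\ge E\sum_{k\ge2}\hat w_k\{(t_k-K)_+-\eta t_k\}-4K\eta^{-1}e^{-\eta^2t/8}.\tag{A.5}$$

*Step 2: smoothed weights.* Put
$$\rho=(2Kt)^{-3},\qquad L=\log(1/\rho),\qquad\gamma=\frac{m(m+t)}{(\eta t)^2},\qquad\Xi=\frac{m^2(m+t)L}{(\eta t)^3}.$$
Since $K\le2^p$, we have $\log K\le m$, and so $4\le L\le C(m+t)$. Also $t\rho\le t^{-2}\le\Xi$.

Let $\pi_1=1-\rho^2$ and $\pi_k=\rho^2/(K-1)$ for $k\ge2$. Define $H(w)=\sum_kw_k\log(w_k/\pi_k)\ge0$. With $s=1-w_1$,
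$$Ls-\rho\le H(w)\le3Ls+2\rho^2 .\tag{A.6}$$
The upper bound uses $w_k\log w_k\le0$. The lower bound is the inequality $H(w)\ge\sum_kw_kf_k-\log\sum_k\pi_ke^{f_k}$ with $f_k=L\,1\{k\ge2\}$.

Let $\tilde w$ minimize $Q+2\gamma H$. Put $\tilde g=g(\tilde w)$, $\tilde s=1-\tilde w_1$ and $\sigma=1-\hat w_1+\rho\le2$. By (A.2) and the definition of $\tilde w$,
$$\|\tilde g-\hat g\|^2+2\gamma H(\tilde w)\le2\gamma H(\hat w).$$
Together with (A.6), this yields
$$\tilde s\le3\sigma,\qquad\|\tilde g-\hat g\|^2\le6\gamma L\sigma .\tag{A.7}$$
Therefore
$$E|\epsilon^TP(\hat g-\tilde g)|\le E\Big\{\eta t\sigma+\frac{6\gamma L\|P\epsilon\|^2}{4\eta t}\Big\}\le\eta tE\sigma+2\Xi .\tag{A.8}$$

*Step 3: the Jacobian.* The minimizer $\tilde w$ lies in the relative interior of the simplex, where the Hessian is positive definite. It is thus smooth in $\epsilon$, and it satisfies
$$\tilde w_k\propto\pi_k\exp\{(a_k-r_k^T\tilde g)/\gamma\}.$$
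Put $R=(r_1,\dots,r_K)$, $G=(B_1\tilde g,\dots,B_K\tilde g)$, $\tilde B=\sum_k\tilde w_kB_k$ and $\Lambda=\operatorname{diag}(\tilde w)-\tilde w\tilde w^T$. Differentiation gives
$$d\tilde w=-\gamma^{-1}\Lambda(R^Td\tilde g+G^Td\epsilon),\qquad d\tilde g=R\,d\tilde w+\tilde B\,d\epsilon .$$
With $F=R\Lambda^{1/2}$ and $W=(\gamma I+FF^T)^{-1}F$, the Jacobian of $\tilde g$ is
$$J=(I-WF^T)\tilde B-W\Lambda^{1/2}G^T .$$
The matrix $I-WF^T=\gamma(\gamma I+FF^T)^{-1}$ is positive semidefinite. The matrix $W$ has rank at most $m$ and singular values at most $1/(2\sqrt\gamma)$, so $\|W\|_F\le\frac12(m/\gamma)^{1/2}$. Since $\tilde g$ is bounded, so is $J$. Stein's identity now gives $E\,\epsilon^TP\tilde g=E\operatorname{tr}(PJ)$.

Write $\tilde B=P\tilde B+P^\perp\tilde B$ in the first term of $J$. Because $\operatorname{tr}\{P(I-WF^T)P\tilde B\}\ge0$, we obtain
$$\operatorname{tr}(PJ)\ge-\operatorname{tr}(W\Lambda^{1/2}Y^T),\qquad Y=P\tilde BP^\perp R+PG .$$
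The first column of $Y$ is zero. For $k\ge2$ we have $P^\perp r_k=P^\perp B_k\epsilon$, so the $k$th column has norm at most $\tilde sV+\|\tilde g\|$, where
$$V=\max_{k,l}\|PB_lP^\perp B_k\epsilon\| .$$
By the Cauchy–Schwarz inequality, $\Lambda\preceq\operatorname{diag}(\tilde w)$ and $\tilde s\le1$,
$$-\operatorname{tr}(PJ)\le\tfrac12(m/\gamma)^{1/2}\big\{\tilde sV+\tilde s^{1/2}\|\hat g\|+\tilde s^{1/2}\|\tilde g-\hat g\|\big\}.\tag{A.9}$$

*Step 4: the three terms in (A.9).* Note that $(m/\gamma)^{1/2}=\eta t/\sqrt{m+t}\le\eta\sqrt t$.

The matrix $PB_lP^\perp=P(B_l-I/2)P^\perp$ has rank at most $m$ and norm at most $1/2$. Each norm in the definition of $V$ is therefore $\frac12$-Lipschitz in $\epsilon$, with mean at most $\sqrt m/2$. For $x\ge0$,
$$\Pr\{V>2\sqrt{m+t}+x\}\le K^2e^{-2(\sqrt{m+t}+x)^2}\le e^{-2t-2x^2}.$$
By (A.7), the first term has expectation at most $3\eta tE\sigma+\sqrt t\,e^{-2t}\le3\eta tE\sigma+C\Xi$.

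The second term is at most $\frac12\eta(3t\sigma)^{1/2}\|\hat g\|\le\eta(t\sigma+\|\hat g\|^2)$.

For the third, use (A.7) and the inequality $x\le y+x^4/y^3$ for $x,y>0$. It is at most
$$3\sigma(mL)^{1/2}\le3\sigma\{\eta t+(mL)^2/(\eta t)^3\}\le3\eta t\sigma+C\Xi .$$

Finally, $t\sigma\le\sum_{k\ge2}\hat w_kt_k+\Xi$. Combining these bounds with (A.8) and (A.2) gives
$$E\,\epsilon^TP\hat g\ge-C\eta\,E\sum_{k\ge2}\hat w_k(a_k+t_k)-C\Xi .$$
Substitute this and (A.5) into (A.4) and (A.1), and bound $\|\hat g\|^2$ by (A.2). Averaging over the $u_k$ proves (1). ∎

### A.3. Proof of Corollary 3.2

The hypothesis implies $K\le t$, $a_k\le2t_k$ and $a_k-2(t_k-K)\le-\delta t_k$. Take $\eta=\min\{1,\delta/(6C)\}$ in (1). The coefficient of $\hat w_k$ is then at most $-\delta t_k/2$, and both remainders are at most $C_\delta K^2t^{-2}\log t$. ∎

### A.4. Proof of Proposition 4.1

Take $U=I$, so that $Z=\theta+\epsilon$, with coordinates $\epsilon_0,\dots,\epsilon_c$. Let $\bar\epsilon^{(j)}$ be the average of $\epsilon$ and the $q$ error vectors of pattern $j$. The fit of that pattern is $z_jz_j^T(\theta+\bar\epsilon^{(j)})/\|z_j\|^2$. Put $\xi_j=e_0^T\bar\epsilon^{(j)}$, which is centred normal with variance at most 1. As $\zeta\to0$,
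$$r_j\to\epsilon+he_c-Dd_j-\xi_je_0 .$$

Consider these limiting vectors and let $D\to\infty$. Write $\bar\xi=N^{-1}\sum_j\xi_j$ and
$$r^\infty=(\epsilon_0-\bar\xi)e_0+\sum_{i=N}^c\epsilon_ie_i+he_c .$$
For large $D$, some convex combination has zero component in $\mathcal V$, and its weights tend to the uniform weights. Hence $\limsup\|\bar r\|\le\|r^\infty\|$. Boundedness of $\bar r$ forces its own weights to tend to the uniform weights, so its component orthogonal to $\mathcal V$ tends to $r^\infty$. It follows that $\bar r\to r^\infty$.

By (A.3), the limit $g^\infty$ of $\hat g$ satisfies
$$\|g^\infty\|^2\ge a-\big|\|r^\infty\|^2-a\big|,\qquad\epsilon^Tg^\infty\le\nu+|\epsilon^Tr^\infty-\nu| .$$
With $\chi^2_\nu=\sum_{i=N}^c\epsilon_i^2$, we have
$$\|r^\infty\|^2-a=(\epsilon_0-\bar\xi)^2+(\chi^2_\nu-\nu)+2h\epsilon_c ,$$
$$\epsilon^Tr^\infty-\nu=\epsilon_0(\epsilon_0-\bar\xi)+(\chi^2_\nu-\nu)+h\epsilon_c .$$
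Both have expected absolute value at most $C\sqrt a$, because $a>2\nu\ge2$. Dominated convergence in (A.1) completes the proof. ∎

### A.5. Proof of Proposition 4.2

Take $U=I$, and let $\epsilon_j'$ be the error of the subject in pattern $j$. The fitted coefficient of that pattern is
$$\frac{2D+\epsilon_0+\epsilon_j+\zeta\epsilon_j'}{2+\zeta^2}\ \to\ \gamma_j:=D+\frac{\epsilon_0+\epsilon_j}2\qquad(\zeta\to0).$$
It suffices to prove the bound in this limit. Take $M\ge\max(1,\lambda)$, so that $D\ge N$ and $\tau\ge200D$.

For a probability vector $\omega$, put $\ell(\omega)=\sum_j\omega_j\epsilon_j$ and $\tau'=\tau+\epsilon_0/2$. Then
$$r(\omega):=\sum_j\omega_jr_j=\{\tau'-\ell(\omega)/2\}e_0+\sum_{i=1}^c\epsilon_ie_i-\sum_j\omega_j\gamma_je_j ,$$
and direct multiplication gives
$$\epsilon^Tr(\omega)\le\tau\epsilon_0+2\|\epsilon\|^2-D\ell(\omega).\tag{A.10}$$

Form $\lfloor N/2\rfloor$ disjoint pairs of indices. Let $\omega^0$ put equal weight on the index with the larger $\epsilon_j$ in each pair, and write $\ell^0=\ell(\omega^0)$. Then
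$$\|\omega^0\|^2\le3/N,\qquad E\ell^0=\pi^{-1/2}>0.56,\qquad E(\ell^0)^2\le1 .$$

Let $\mathcal A=\{\|\epsilon\|^2\le D\}$, and let $\bar\ell$ be the value of $\ell$ at the weights of $\bar r$. On $\mathcal A$ we have $|\ell(\omega)|\le\sqrt D$, $|\gamma_j|\le2D$ and $\tau'\ge\tau/2$. The part of $r(\omega^0)$ orthogonal to $e_0$ has squared norm at most $2D+24D^2/N$. Hence
$$\tau'^2-\tau'\bar\ell\le\|\bar r\|^2\le\|r(\omega^0)\|^2\le\tau'^2-\tau'\ell^0+27D^2/N .$$
It follows that, on $\mathcal A$,
$$\bar\ell\ge\ell^0-0.27,\qquad\|\bar r\|^2=\tau^2\{1+O(\sqrt D/\tau)\},\qquad\tau/2\le\|\bar r\|\le2\tau ,$$
with an absolute implied constant. Put $s_0=a/\tau^2$. By (A.3), $\hat g=s_0\{1+O(\sqrt D/\tau)\}\bar r$ on $\mathcal A$. Using (A.10), we get on $\mathcal A$
$$\epsilon^T\hat g\le s_0\big\{\tau\epsilon_0+2\|\epsilon\|^2-D(\ell^0-0.27)+C\sqrt D\,\|\epsilon\|\big\}.$$

By symmetry, $E(\epsilon_01_{\mathcal A})=0$. For large $M$ we have $\Pr(\mathcal A^c)\le2^{p/2}e^{-D/4}\le e^{-D/8}$. Off $\mathcal A$ we use $\|\hat g\|\le\sqrt a$. Altogether,
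$$E\,\epsilon^T\hat g\le s_0\big\{2p+C\sqrt{Dp}-D(0.29-e^{-D/16})\big\}+\sqrt{ap}\,e^{-D/16}.$$
Here $p/D\le2/M$, $p/a\le4/\lambda$ and $s_0D=aN^2/(200^2D^3)$. For some $M$ depending only on $\lambda$, the right side is therefore at most $-s_0D/5$, for all $c$ and $N$. By (A.1), the limiting excess risk is at least
$$\frac{2s_0D}5=\frac{\lambda N^2}{5\cdot200^2M^3c^2}.$$
Since $N\ge2K/3$, the proposition follows. ∎

### A.6. Proof of Theorem 3.3

Throughout, $a=\lambda c/2$ and $t_k\ge c$.

(i) Write $r=r_2$, so that $\hat g=\min(1,a/\|r\|^2)r$. By Stein's identity, $\mathcal E=E(\|\hat g\|^2-2\operatorname{div}\hat g)$. Where $\|r\|^2<a$, the integrand is at most $a-2t_2$. Where $\|r\|^2>a$, it equals
$$\frac a{\|r\|^2}\Big(a-2t_2+\frac{4r^TB_2r}{\|r\|^2}\Big)\le\frac{a(a-2t_2+4)}{\|r\|^2}.$$
Both are nonpositive, since $a\le2(c-2)$.

(ii) The hypothesis gives $a+2K\le(2-2\delta)t_k$. The upper bound follows from Corollary 3.2, because $t^{-2}\log t$ decreases for $t\ge c\ge3$. The lower bound is Proposition 4.2.

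(iii) Take $\eta=(c^{-1}\log c)^{1/4}$ in (1), with $c$ so large that $C\eta\le2$. For $t_k\ge c$,
$$-2(t_k-K)_++C\eta t_k\le-2(c-K)_++C\eta\max(c,K).$$
The first term of (1) is thus at most $\{a-2(c-K)_+\}_++O(\eta c)$. Since $m\le\kappa c$ and $t\ge c$, the remainder is $O(\eta^{-3}\log c)$. Both errors are $O\{c^{3/4}(\log c)^{1/4}\}$. Designs with fewer than $K$ patterns obey the same bound.

For the lower bound, use Example 1 with $N=\min(K-1,c)$, so that $\nu\le(c-K)_++2$. If $a>2\nu$, apply Proposition 4.1. Otherwise the leading term is at most 4, and $\mathcal E^*\ge0$ suffices. ∎

### A.7. Proof of Theorem 5.1

Put
$$\Psi_l=\frac1{\phi\sqrt n}\sum_{i\in T_l}x_i\{y_i-b'(x_i^T\beta^0)\}.$$
By Lyapunov's theorem, the $\Psi_l$ converge jointly to independent $N(\mathcal I_lh,\mathcal I_l)$ vectors. By Skorokhod's representation we may assume that the convergence is almost sure.

For the subjects in $T_l$, twice the log-likelihood ratio of $\beta^0+v/\sqrt n$ to $\beta^0$ equals
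$$2v^T\Psi_l-v^T\mathcal I_lv+o(1).$$
The remainder is nonrandom and uniform for bounded $v$. In the stated normal model the same formula holds exactly, with the limiting $\Psi_l$.

Candidate $k$ maximizes the sum of these functions over $\{l:\Delta_l\supseteq\Delta_k\}$, with $v$ supported on $\Delta_k$. This sum is concave, and its limit is strictly concave because $\mathcal I_1$ is positive definite. Hence $\sqrt n(\Pi_k^T\hat\beta_{(k)}-\beta^0)$ converges to the corresponding normal-model fit. In particular, the fits exist with probability tending to one.

It follows that $\mathcal G(w)-\mathcal G(w^{cc})$ converges to $Q(w)$ uniformly in $w$. By the first inequality in (A.2), $\sqrt n\{\hat\beta(\hat w)-\beta^0\}$ converges to the normal-model average. Finally, the loss at $\beta^0+v/\sqrt n$ is $(v-h)^T\mathcal I_1(v-h)+o(1)$, uniformly for bounded $v$. This is the normal-model loss, and the result follows. ∎
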